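# Universal algorithms for multinomial logistic regression with soft outcomes: the envelope replaces the number of classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study competitive prediction of distributions on $d$ classes under Kullback–Leibler loss, where the experts are multinomial logistic regression functions of $n$ features. The known bound on the regret over $T$ steps is $\frac{n(d-1)}2\ln T+O(1)$, the same as for ordinary class labels. We show that if the outcomes satisfy $y_i\le b_i$, then $d$ can be replaced by $\kappa=\sum_i b_i$. The new bound holds for every data sequence and does not involve the number of classes at all. When $b_i=1/m$ it determines the minimax regret up to an additive term of $2n\kappa$. Bayesian mixtures with the usual priors do not achieve it: they can suffer regret of order $\min(T,d)$ when $\kappa=2$. We introduce a nested version of the Aggregating Algorithm in which class $i$ has its own learning rate $1/b_i$. For arbitrary pools of score functions it pays only the fraction $b_i$ of the code length of the $i$-th score function, and for $\kappa\ge2$ every one of these fractions is optimal. We also give a strategy that needs no assumption on the outcomes, and a kernelized strategy for discounted loss.

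*Keywords:* online learning, competitive prediction, Aggregating Algorithm, Kullback–Leibler game, soft labels, minimax regret

## 1. Introduction

In competitive prediction a learner forecasts a sequence of outcomes that may be chosen by an adversary. Its regret is the amount by which its cumulative loss exceeds that of an expert from a given pool. In the Kullback–Leibler game both the forecasts and the outcomes are distributions on $d$ classes. Such soft outcomes arise as market shares, as pooled votes of annotators, and as the outputs of a teacher model in knowledge distillation. In these applications $d$ is often very large.

Dzhamtyrova and Kalnishkan [1] studied this game for multinomial logistic regression experts with $n$ features. They were concerned with the constant $C$ in a regret of the form $C\ln T$ and with its growth in the number of classes, and they obtained $C=n(d-1)/2$. Their strategy is the Aggregating Algorithm (AA) [2, 3], which is a Bayesian mixture in this game. It treats soft outcomes by a reduction to the log-loss game, whose outcomes are the vertices of the simplex. The bound is therefore the same for soft outcomes as for class labels, and its average regret is small only after the number of steps exceeds the number of parameters.

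In this paper we show that soft outcomes make the game much easier, and we determine by how much. Suppose that every outcome lies below an *envelope* $b$, that is, $y_i\le b_i$ for all $i$. Put $\kappa=\sum_i b_i$. We achieve
$$C=\frac{n(\kappa-1)}2,$$
with no dependence on $d$ even in the lower-order terms. Class labels have $b_i=1$ and $\kappa=d$. If no class ever has probability above $1/m$, then $\kappa=d/m$, and we prove that the constant is exact. If no class ever has more than twice its uniform share, the learner competes with a model of $nd$ parameters at the price of binary logistic regression. The experts need not respect the envelope, and none of them needs to fit the data.

The improvement does not come from better mixability or from a sharper analysis of the same strategy (Section 4). It comes from the fact that a softmax expert is assembled from $d$ score functions that can be chosen separately. Our algorithm mixes the score functions of class $i$ with learning rate $1/b_i$. It then mixes the normalising constants, which couple the classes, with learning rate 1. This works for arbitrary pools of score functions.

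Logarithmic regret for binary logistic regression was proved in [4]. The multiclass case, including soft outcomes, was treated in [5], where the leading factor is of order $nd$. For class labels this factor is necessary [6]. Later papers reduced the computational cost [7, 8, 9]. All logarithmic bounds that we know for this pool are proportional to the number of parameters. Gradient methods avoid an explicit dimension, but they have either regret of order $\sqrt T$ or a factor greater than one in front of the expert's loss [10].

The benefit of soft labels in distillation [11] has mainly been studied for independent observations. They reduce the variance of the empirical risk [12], and they identify a linear teacher exactly [13]. The closest result is in [14], where a rate independent of the number of classes is obtained for a finite set of inputs, each of which always receives the same soft label. Our outcomes are adversarial, and the model may be misspecified. Envelopes also appear in universal coding [15], where they restrict the experts and the outcomes remain class labels.

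Two ingredients of the algorithm are borrowed. Replacing a normalising constant by a latent variable is the multinomial–Poisson transformation [16, 17]. Nested mixtures at different temperatures are used for spin glasses [18] and in multilevel entropic regularisation [19]. The new step is to show that their combination can be realised by a sequential forecaster whenever the outcomes lie below the temperatures (Lemmas 1 and 2).

## 2. Framework

Let $\Delta$ be the simplex of distributions on $\{1,\dots,d\}$. The loss of a prediction $\gamma\in\Delta$ on an outcome $y\in\Delta$ is
$$\lambda(y,\gamma)=\sum_{i=1}^d y_i\ln\frac{y_i}{\gamma_i},$$
with the usual conventions for zeros. We write $H(y)=-\sum_i y_i\ln y_i$ for the entropy and $\mathrm{KL}(Q\|P)$ for the relative entropy of general distributions. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm.

An *envelope* is a vector $b\in(0,1]^d$ whose *mass* $\kappa=\sum_i b_i$ is at least 1. It defines the outcome space
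$$\Omega_b=\{y\in\Delta:\ y_i\le b_i\text{ for all }i\}.$$
The decision space is always the whole of $\Delta$.

Each class $i$ has a measurable space $\Theta_i$ of *scorers*. At step $t$ a scorer $\theta_i\in\Theta_i$ outputs a real number $f_{t,i}(\theta_i)$, where $f_{t,i}$ is measurable. An *expert* is a tuple $\theta=(\theta_1,\dots,\theta_d)$. It predicts
$$\xi_{t,i}(\theta)=\frac{e^{f_{t,i}(\theta_i)}}{\sum_{j=1}^d e^{f_{t,j}(\theta_j)}},\qquad i=1,\dots,d.$$

**Protocol 1.**

> $L_0:=0$ and $L_0^\theta:=0$
>
> for $t=1,2,\dots$
> - Nature announces the scores $f_{t,1},\dots,f_{t,d}$
> - Learner outputs $\gamma_t\in\Delta$
> - Nature announces $y_t\in\Omega_b$
> - $L_t:=L_{t-1}+\lambda(y_t,\gamma_t)$ and $L^\theta_t:=L^\theta_{t-1}+\lambda(y_t,\xi_t(\theta))$
>
> end for

Our main example is the *linear pool*. Here $\Theta_i=\mathbb R^n$, Nature announces a signal $x_t\in\mathbb R^n$, and $f_{t,i}(\theta_i)=\theta_i'x_t$. The experts of [1] are those with $\theta_d=0$. We write $X$ for the matrix with rows $x_1',\dots,x_T'$ and put
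$$\|\theta\|_b^2=\sum_{i=1}^d b_i\|\theta_i\|^2.$$
This is at most $\sum_i\|\theta_i\|^2$ and at most $\kappa\max_i\|\theta_i\|^2$.

## 3. Theoretical Bounds

The first theorem concerns arbitrary scorers.

**Theorem 1.** *Let each $\Theta_i$ be countable, with a prior distribution $P_i$. Learner has a strategy in Protocol 1 which guarantees, for all $T$ and all experts $\theta$,*
$$L_T\le L_T^\theta+\sum_{i=1}^d b_i\ln\frac1{P_i(\theta_i)}.\tag{1}$$

With $N$ scorers per class there are $N^d$ experts. The AA guarantees regret $d\ln N$, while (1) gives $\kappa\ln N$.

**Theorem 2.** *For the linear pool and any $a>0$, Learner has a strategy with the following guarantee. For all $T$ and all $\theta$, with $A=I+X'X/(2a\kappa)$, both*
$$L_T\le L_T^\theta+a\|\theta\|_b^2+\frac\kappa2\ln\det A\tag{2}$$
*and*
$$L_T\le L_T^\theta+a\|\theta\|_b^2+\frac{\kappa-1}2\ln\det A+n\tag{3}$$
*hold. If $\|x_t\|\le R$ for all $t$, then $\ln\det A\le n\ln\big(1+\frac{R^2T}{2an\kappa}\big)$.*

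**Corollary 1.** *Let $\|x_t\|\le R$ and $a=n/(2B^2)$. For all experts with $\max_i\|\theta_i\|\le B$,*
$$L_T-L_T^\theta\le\frac{n\kappa}2\left(1+\ln\Big(1+\frac{B^2R^2T}{n^2\kappa}\Big)\right).\tag{4}$$
*If the pairs $(x_t,y_t)$ are i.i.d., the average of Learner's $T$ prediction rules has expected risk exceeding that of any such expert by at most the right-hand side of (4) divided by $T$.*

Thus, up to logarithmic factors, $n\kappa/\varepsilon$ soft labels suffice for excess risk $\varepsilon$, whatever the teacher below the envelope and whatever the number of classes. If one only sees class labels sampled from the teacher, then order $d$ labels are needed even for $n=1$ and $\kappa=2$ (see the Appendix).

The next theorem shows that Theorems 1 and 2 are sharp. For the linear pool, define the minimax regret
$$V_T=\inf_{\text{Learner}}\ \sup_{\|x_t\|\le1,\ y_t\in\Omega_b}\ \sup_\theta\ \big(L_T-L_T^\theta-\|\theta\|_b^2\big).$$

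**Theorem 3.**

*(i) Suppose that $\kappa\ge1+b_i$. Let class $i$ have $N+1\ge4$ scorers and every other class one scorer. Against any strategy, Nature can force regret at least $b_i\ln(N/\ln N)-2$ at some step. Hence the coefficient $b_i$ in (1) cannot be decreased, however much the other coefficients are increased.*

*(ii) Let $b_1=\dots=b_d=1/m$ for an integer $1\le m\le d$, so that $\kappa=d/m$. For every multiple $T$ of $n$,*
$$\left|V_T-\frac{n(\kappa-1)}2\ln\Big(1+\frac T{2n\kappa}\Big)\right|\le2n\kappa.$$

*(iii) For every $n$ and every envelope with $\kappa>3$ there is a constant $c$ such that, for every multiple $T$ of $n$,*
$$\frac{n(\kappa-3)}2\ln T-c\le V_T\le\frac{n(\kappa-1)}2\ln T+c.$$

In applications the envelope may be unknown, and a few sharp outcomes may inflate it. For an integer $r\ge1$, let $K_T(r)$ be the sum, over the classes $i$, of the $r$ largest numbers among $y_{1,i},\dots,y_{T,i}$ (all of them if $T<r$).

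**Theorem 4.** *For the linear pool, Learner has a strategy, with parameters $B$ and $r$ only, with the following guarantee. For arbitrary outcomes $y_t\in\Delta$, signals $\|x_t\|\le R$, all $T$, and all experts with $\max_i\|\theta_i\|\le B$,*
$$L_T-L_T^\theta\le\frac n2\Big(1+\frac{K_T(r)}r\Big)\big(1+\ln(1+B^2R^2T)\big)+\big(K_T(r)+1\big)\ln\big(d(T+1)(3+BR)^4\big).$$

The number $K_T(1)=\sum_i\max_t y_{t,i}$ is the mass of the smallest envelope in hindsight. For $r=n\le T$ we have $n\le K_T(n)\le nK_T(1)$, and the regret is at most $K_T(n)$ times a logarithmic factor. Each class is then charged only for its $n$ largest probabilities.

## 4. Aggregating Algorithm

With a prior $P$ on the experts and learning rate 1, the AA for this game predicts the Bayesian mixture
$$\gamma_t=\frac{\int\xi_t(\theta)e^{-L_{t-1}^\theta}P(d\theta)}{\int e^{-L_{t-1}^\theta}P(d\theta)}.\tag{5}$$
It guarantees $L_T\le-\ln\int e^{-L_T^\theta}P(d\theta)$ [1, 3].

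One might hope that outcomes below $1/m$ permit the learning rate $\eta=m$. They do not. If $d\ge2m$, take two outcomes with disjoint supports and two equally weighted experts, each predicting one of them. Then $\eta$-mixability requires a prediction with loss at most $(\ln2)/\eta$ on both outcomes. But every prediction loses at least $\ln2$ on one of them, so $\eta\le1$.

One might also hope that (5) performs better than its guarantee. The following proposition, proved in the Appendix, rules this out for the Gaussian prior of [1]. It also covers priors supported on a bounded comparison class, as in [5].

**Proposition 1.** *Let $d\ge4$ be even, $b_i=2/d$, $n=1$, and $x_t=\sqrt{2a}$ for all $t$. Let $P$ be either*

*(a) the prior with $\theta_d=0$ and density proportional to $\exp(-a\sum_{i<d}\theta_i^2)$, or*

*(b) any prior under which all the scores $\theta_i x_t$ lie in $[-1,1]$.*

*There is a constant sequence of outcomes in $\Omega_b$, predicted with zero loss by an expert with scores in $[-1,1]$, on which (5) has $L_T\ge\frac1{64}\min(T,d/256)$. On the same sequence the strategy of Theorem 2, with the same $a$, has $L_T\le2+\frac12\ln(1+T/2)$.*

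## 5. Nested Aggregating Algorithm

Fix a prior $P_i$ on each $\Theta_i$. The identity $1/Z=\int_0^\infty e^{-uZ}du$ replaces the softmax denominator at step $s$ by a latent variable $u_s$. Once these variables are given, the classes separate, and each can have its own learning rate.

For $u\in(0,\infty)^t$ put
$$\phi_{t,i}(u)=\int_{\Theta_i}\exp\Big(\frac1{b_i}\sum_{s=1}^t\big(y_{s,i}f_{s,i}(\theta_i)-u_se^{f_{s,i}(\theta_i)}\big)\Big)P_i(d\theta_i).\tag{6}$$
The integrand is positive and bounded, so $0<\phi_{t,i}(u)<\infty$. Let $\pi_{t,i}(\cdot\mid u)$ be the distribution on $\Theta_i$ whose density with respect to $P_i$ is this integrand divided by $\phi_{t,i}(u)$. Define
$$\Phi_t=\int_{(0,\infty)^t}\prod_{i=1}^d\phi_{t,i}(u)^{b_i}\,du,\qquad q_t(u)=\frac1{\Phi_t}\prod_{i=1}^d\phi_{t,i}(u)^{b_i}.\tag{7}$$
Lemma 2 shows that $\Phi_t$ is finite. For $t=0$ there is no variable $u$, and $\Phi_0=1$, $\pi_{0,i}=P_i$.

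The next lemma plays the part of the substitution function of the AA.

**Lemma 1.** *Let $w_1,\dots,w_d$ be random variables with values in $(0,\infty)$. For $v>0$ put*
$$\psi_i(v)=\mathbb E\,e^{-vw_i/b_i},\qquad h_i(v)=\frac{\mathbb E\,[w_ie^{-vw_i/b_i}]}{\psi_i(v)},\qquad S(v)=\prod_{i=1}^d\psi_i(v)^{b_i}.$$
*Then*
$$\sum_{i=1}^d\int_0^\infty S(v)h_i(v)\,dv=1.\tag{8}$$
*Moreover, for any numbers $y_i\in[0,b_i]$,*
$$\prod_{i=1}^d\Big(\mathbb E\big[w_i^{y_i/b_i}e^{-vw_i/b_i}\big]\Big)^{b_i}\le S(v)\prod_{i=1}^dh_i(v)^{y_i}.\tag{9}$$

*Proof.* The function $we^{-vw/b_i}$ is bounded when $v$ is bounded away from 0, so we may differentiate under the expectation. This gives $b_i\psi_i'/\psi_i=-h_i$, and hence $S'=-S\sum_ih_i$. By dominated convergence, $S(v)\to1$ as $v\to0$ and $S(v)\to0$ as $v\to\infty$. This proves (8).

Since $y_i\le b_i$, the function $w\mapsto w^{y_i/b_i}$ is concave. Jensen's inequality, for the law of $w_i$ reweighted by $e^{-vw_i/b_i}/\psi_i(v)$, gives
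$$\mathbb E\big[w_i^{y_i/b_i}e^{-vw_i/b_i}\big]\le\psi_i(v)h_i(v)^{y_i/b_i}.$$
Raise this to the power $b_i$ and multiply over $i$. □

Identity (8) describes a race. Give the classes independent arrival times with survival functions $\psi_i^{b_i}$. Then $\int Sh_i\,dv$ is the probability that class $i$ arrives first. Our algorithm predicts this probability, averaged over $u$.

**The Nested Aggregating Algorithm (NAA)**

> Parameters: envelope $b$, priors $P_1,\dots,P_d$
>
> for $t=1,2,\dots$
> - Read the scores $f_{t,1},\dots,f_{t,d}$.
> - For $u\in(0,\infty)^{t-1}$, let $S(v\mid u)$ and $h_i(v\mid u)$ be the functions of Lemma 1 for $w_i=e^{f_{t,i}(\theta_i)}$ with $\theta_i\sim\pi_{t-1,i}(\cdot\mid u)$.
> - Output $\displaystyle\gamma_{t,i}=\int q_{t-1}(u)\int_0^\infty S(v\mid u)h_i(v\mid u)\,dv\,du$ for $i=1,\dots,d$.
> - Read $y_t$ and update $\pi_{t,i}$ and $q_t$ by (6) and (7).
>
> end for

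Put $H_T=\sum_{t\le T}H(y_t)$.

**Lemma 2.** *The NAA is well defined, its predictions lie in $\Delta$, and $L_T+H_T\le-\ln\Phi_T$.*

*Proof.* Suppose that $\Phi_{t-1}$ is finite. Then $q_{t-1}$ is a probability density, and $\gamma_t\in\Delta$ by (8). By (6),
$$\phi_{t,i}(u,v)=\phi_{t-1,i}(u)\;\mathbb E\big[w_i^{y_{t,i}/b_i}e^{-vw_i/b_i}\big],$$
where the expectation is under $\pi_{t-1,i}(\cdot\mid u)$. Apply (9), and then Hölder's inequality with the weights $y_{t,i}$, which sum to 1:
$$\frac{\Phi_t}{\Phi_{t-1}}\le\iint q_{t-1}(u)S(v\mid u)\prod_ih_i(v\mid u)^{y_{t,i}}\,dv\,du\le\prod_i\gamma_{t,i}^{y_{t,i}}.\tag{10}$$
Thus $\Phi_t$ is finite. The right-hand side equals $e^{-\lambda(y_t,\gamma_t)-H(y_t)}$, and the lemma follows by induction. □

If all $b_i=1$, the latent variables can be integrated out, and the NAA becomes (5) with the product prior. For another example, let there be no signals, and let $w_i$ have the gamma prior with shape $1/2$ and rate $1/b_i$. Then $\gamma_{t,i}$ is proportional to $b_i/2+\sum_{s<t}y_{s,i}$. This is the Krichevsky–Trofimov rule [20] with its initial counts scaled by the envelope.

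## 6. Proof of Theoretical Bounds

This section proves Theorems 1 and 2 and Corollary 1. By Lemma 2, it suffices to bound $\Phi_T$ from below.

Let $Q_i$ be a distribution on $\Theta_i$ under which all $f_{t,i}$ and $e^{f_{t,i}}$ are integrable. Apply the inequality $\ln\mathbb E_Pe^F\ge\mathbb E_QF-\mathrm{KL}(Q\|P)$ to (6). For every $u$ we obtain
$$\sum_ib_i\ln\phi_{T,i}(u)\ge\sum_{t=1}^T\Big(\sum_iy_{t,i}\mathbb E_{Q_i}f_{t,i}-u_t\sum_i\mathbb E_{Q_i}e^{f_{t,i}}\Big)-\sum_ib_i\mathrm{KL}(Q_i\|P_i).\tag{11}$$

*Proof of Theorem 1.* Let $Q_i$ be the point mass at $\theta_i$. Exponentiating (11) and integrating over $u$ gives
$$\Phi_T\ge\prod_iP_i(\theta_i)^{b_i}\prod_{t=1}^T\frac{\exp\big(\sum_iy_{t,i}f_{t,i}(\theta_i)\big)}{\sum_ie^{f_{t,i}(\theta_i)}}=e^{-L_T^\theta-H_T}\prod_iP_i(\theta_i)^{b_i}.$$
Now apply Lemma 2. □

*Proof of Theorem 2.* Run the NAA with $P_i=\mathcal N(0,I/(2a))$. As in [4], we compare with Gaussian distributions. Fix $\theta$, put $\Sigma=A^{-1}/(2a)$, and take $Q_i=\mathcal N(\theta_i+z,\Sigma)$. The shift $z\in\mathbb R^n$ is common to all classes and will be chosen later. We have
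$$\mathrm{KL}(Q_i\|P_i)=a\|\theta_i+z\|^2+\tfrac12\big(\operatorname{tr}A^{-1}-n+\ln\det A\big).$$
Since $X'X=2a\kappa(A-I)$, we also have $\sum_tx_t'\Sigma x_t=\kappa(n-\operatorname{tr}A^{-1})$. Therefore
$$\sum_ib_i\mathrm{KL}(Q_i\|P_i)+\frac12\sum_tx_t'\Sigma x_t=a\|\theta\|_b^2+\frac\kappa2\ln\det A+\rho(z),\tag{12}$$
where $\rho(z)=2az'\sum_ib_i\theta_i+a\kappa\|z\|^2$. Next,
$$\sum_i\mathbb E_{Q_i}e^{f_{t,i}}=Z_te^{z'x_t},\qquad\text{where } Z_t=e^{x_t'\Sigma x_t/2}\sum_ie^{\theta_i'x_t}.\tag{13}$$

Substitute $u_t=e^{c_t}/Z_t$ in (7). Inequality (11) holds for every pair $(u,z)$, so $z$ may be any measurable function of $c=(c_1,\dots,c_T)'$. Using (11)–(13) and $\sum_iy_{t,i}=1$, we get
$$\Phi_T\ge e^{-D}\int_{\mathbb R^T}e^{-\rho(z)}g(c+Xz)\,dc,\tag{14}$$
where
$$D=L_T^\theta+H_T+a\|\theta\|_b^2+\frac\kappa2\ln\det A,\qquad g(c)=\prod_{t=1}^T\exp(c_t-e^{c_t}).$$
The function $g$ is the joint density of the logarithms of $T$ independent standard exponential variables. Taking $z=0$ gives $\Phi_T\ge e^{-D}$, which proves (2).

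To prove (3) we use the freedom in $z$. Let $\mu$ be the mean of $g$; its covariance matrix is $\frac{\pi^2}6I$. Put $M=\frac1{2a\kappa}(I+A^{1/2})^{-1}$, so that $MX'X=A^{1/2}-I$. Introduce a new variable $\zeta\in\mathbb R^T$ by
$$c=\zeta+XMX'(\zeta-\mu),\qquad\text{and take}\qquad z=-MX'(\zeta-\mu).$$
Then $c+Xz=\zeta$. The map $\zeta\mapsto c$ is an affine bijection with Jacobian
$$\det(I+XMX')=\det(I+MX'X)=(\det A)^{1/2}.$$
When $\zeta$ has density $g$, we have $\mathbb Ez=0$ and
$$\mathbb E\rho(z)=a\kappa\,\frac{\pi^2}6\operatorname{tr}(MX'XM)=\frac{\pi^2}{12}\operatorname{tr}\big((A^{1/2}-I)(A^{1/2}+I)^{-1}\big)\le n.$$
By Jensen's inequality, the integral in (14) is at least $(\det A)^{1/2}e^{-n}$. This proves (3). The last assertion of the theorem follows from $\det A\le(\operatorname{tr}A/n)^n$. □

*Proof of Corollary 1.* Inequality (4) follows from (2) and $a\|\theta\|_b^2\le n\kappa/2$. For i.i.d. data, the loss at step $t$ has the same expectation as the risk of the rule used at that step. The loss is convex in the prediction, so the average rule has expected risk at most $\mathbb EL_T/T$. □

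## 7. Prediction Strategy for an Unknown Envelope

This section proves Theorem 4. Learner maintains a growing envelope and clips each outcome to it, in the spirit of the gradient clipping of [21]. A clipped outcome has mass less than one, so Hölder's inequality in (10) needs an additional factor. We supply it with a fixed heavy-tailed density for the latent variable.

Let $b_{t,i}$ be the $r$-th largest number in the list consisting of $r$ copies of $1/d$ and $y_{1,i},\dots,y_{t-1,i}$. Then $b_t$ is an envelope that is known before step $t$ and does not decrease with $t$. Put
$$\tilde y_{t,i}=\min(y_{t,i},b_{t,i}),\qquad\varepsilon_t=1-\sum_i\tilde y_{t,i}.$$
When $y_{t,i}$ joins the list, the sum of its $r$ largest entries grows by exactly $y_{t,i}-\tilde y_{t,i}$. Added over the classes, these sums start at $r$ and never exceed $r+K_T(r)$. Hence
$$\sum_{t\le T}\varepsilon_t\le K_T(r),\qquad\kappa_T:=\sum_ib_{T,i}\le1+\frac{K_T(r)}r.\tag{15}$$

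Let
$$\omega(v)=\frac1{2v\,(1+|\ln(vd)|)^2},$$
which is a probability density on $(0,\infty)$. Take the Gaussian priors of Section 6 with $a=n/(2B^2)$. For any envelope $b$, define $\phi_{t,i}$ and $\pi_{t,i}$ as in (6), with $\tilde y$ in place of $y$, and put
$$\Phi_t(b)=\int\prod_i\phi_{t,i}(u)^{b_i}\prod_{s\le t}\omega(u_s)^{\varepsilon_s}\,du.$$

At step $t$ Learner uses the envelope $b_t$ and takes $q_{t-1}$ to be the normalised integrand of $\Phi_{t-1}(b_t)$. It computes $\hat\gamma_t$ by the formula of the NAA and outputs
$$\gamma_{t,i}=\frac t{t+1}\hat\gamma_{t,i}+\frac1{(t+1)d}.$$

*Proof of Theorem 4.* Inequality (9) applies to $\tilde y_t$. Use Hölder's inequality with the weights $\tilde y_{t,1},\dots,\tilde y_{t,d},\varepsilon_t$, and then $S\le1$:
$$\frac{\Phi_t(b_t)}{\Phi_{t-1}(b_t)}\le\Big(\iint q_{t-1}S\,\omega\,dv\,du\Big)^{\varepsilon_t}\prod_i\hat\gamma_{t,i}^{\tilde y_{t,i}}\le\prod_i\hat\gamma_{t,i}^{\tilde y_{t,i}}.$$
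The quantity $\phi_{t,i}(u)^{b_i}$ is the $L^{1/b_i}(P_i)$ norm of a function that does not depend on the argument $b$. It is therefore nonincreasing in $b_i$, and $\Phi_t(b_{t+1})\le\Phi_t(b_t)$. By induction the strategy is well defined, and
$$\sum_{t,i}\tilde y_{t,i}\ln\frac1{\hat\gamma_{t,i}}\le-\ln\Phi_T(b_T).\tag{16}$$

Apply (11) with $\tilde y$, the envelope $b_T$, and the Gaussian distributions $Q_i$ of Section 6 with $z=0$ and $\kappa=\kappa_T$. This gives
$$\Phi_T(b_T)\ge e^{-\sum_ib_{T,i}\mathrm{KL}(Q_i\|P_i)}\prod_t\Big(e^{\sum_i\tilde y_{t,i}\theta_i'x_t}\int_0^\infty\omega(v)^{\varepsilon_t}e^{-vZ_t}dv\Big).\tag{17}$$

We now bound the integrals. Since $x_t'\Sigma x_t\le R^2/(2a)\le B^2R^2$, we have $|\ln(Z_t/d)|\le BR+B^2R^2/2$. Let $U$ be a standard exponential variable. Then $\mathbb E\ln U\le0$ and $\mathbb E|\ln U|\le2$. By concavity of the logarithm,
$$\mathbb E\ln\omega(U/Z_t)\ge\ln Z_t-\ln2-2\ln(3+BR+B^2R^2/2)\ge\ln Z_t-4\ln(3+BR).$$
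Jensen's inequality now yields
$$\int_0^\infty\omega(v)^{\varepsilon_t}e^{-vZ_t}dv=\frac1{Z_t}\mathbb E\big[\omega(U/Z_t)^{\varepsilon_t}\big]\ge Z_t^{-(1-\varepsilon_t)}(3+BR)^{-4\varepsilon_t}.$$

By the definition of $Z_t$,
$$(1-\varepsilon_t)\ln Z_t-\sum_i\tilde y_{t,i}\theta_i'x_t\le\sum_i\tilde y_{t,i}\ln\frac1{\xi_{t,i}(\theta)}+\frac12x_t'\Sigma x_t.$$
Combine these two bounds with (16), (17) and (12), and estimate the result as in Corollary 1, using $\kappa_T\ge1$:
$$\sum_{t,i}\tilde y_{t,i}\ln\frac{\xi_{t,i}(\theta)}{\hat\gamma_{t,i}}\le\frac{n\kappa_T}2\big(1+\ln(1+B^2R^2T)\big)+4\ln(3+BR)\sum_t\varepsilon_t.$$

The regret is $\sum_{t,i}y_{t,i}\ln(\xi_{t,i}(\theta)/\gamma_{t,i})$. Replacing $\hat\gamma$ by $\gamma$ on the left-hand side above adds at most $\sum_t\ln\frac{t+1}t=\ln(T+1)$. Replacing $\tilde y$ by $y$ then adds at most $\ln(d(T+1))\sum_t\varepsilon_t$, because $\xi_{t,i}(\theta)/\gamma_{t,i}\le d(T+1)$. The theorem follows from (15). □

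## 8. Kernelized Algorithm

We return to a known envelope and extend Theorem 2 to the most general setting of [1], which has both kernels and discounting.

Let $k$ be a kernel on a set $\mathbf X$ of signals, $\mathcal F$ its reproducing kernel Hilbert space, and $\mathbf K_T=(k(x_s,x_t))_{s,t\le T}$. An expert $\mathbf f=(f_1,\dots,f_d)\in\mathcal F^d$ uses the scores $f_i(x_t)$. A discount factor $\alpha_t\in(0,1]$ is announced between steps $t$ and $t+1$. Put $w_{t,T}=\prod_{j=t}^{T-1}\alpha_j$ and $W_T=\operatorname{diag}(w_{1,T},\dots,w_{T,T})$. In this section the loss of step $t$ enters $L_T$ and $L_T^{\mathbf f}$ with the weight $w_{t,T}$.

**Theorem 5.** *For any $a>0$, Learner has a strategy which guarantees, for all outcomes in $\Omega_b$, all $T$ and all $\mathbf f\in\mathcal F^d$,*
$$L_T\le L_T^{\mathbf f}+a\sum_ib_i\|f_i\|_{\mathcal F}^2+\frac\kappa2\ln\det\Big(I+\frac{\sqrt{W_T}\,\mathbf K_T\sqrt{W_T}}{2a\kappa}\Big)+\ln\Big(e\sum_{t=1}^Tw_{t,T}\Big).$$
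*Without discounting the last term can be omitted.*

*Proof.* First suppose that there is no discounting. Run the NAA with $\Theta_i=\mathbb R^{\mathbf X}$, where $P_i$ is the centred Gaussian process with covariance $k/(2a)$ and the scores are the values at $x_t$.

For the analysis, identify the span of $k(x_1,\cdot),\dots,k(x_T,\cdot)$ isometrically with a Euclidean space. Let $\tilde x_t$ correspond to $k(x_t,\cdot)$, and let $\theta_i$ correspond to the projection of $f_i$ on the span. Then $\theta_i'\tilde x_t=f_i(x_t)$ and $\|\theta_i\|\le\|f_i\|_{\mathcal F}$. The quantity $\Phi_T$ depends on $P_i$ only through the joint law of the $T$ scores. This law is the same as for the linear pool with signals $\tilde x_t$, so (2) holds with these signals. The identity $\det(I+CC')=\det(I+C'C)$ gives the stated form.

For discounted loss we use a standard reduction. Fixed share [22] controls the regret on intervals [23], and discounted regret is an average of interval regrets (see also [24]).

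Start a new copy of the above strategy at every step $s$. Let $\gamma_t^s$ be its prediction and $p_{t,s}$ its weight at step $t\ge s$, with $p_{1,1}=1$. Predict $\gamma_t=\sum_sp_{t,s}\gamma_t^s$. Let $p^+_{t,s}$ be the distribution on $s$ proportional to $p_{t,s}e^{-\lambda(y_t,\gamma_t^s)}$, and set
$$p_{t+1,s}=\alpha_tp^+_{t,s}\quad(s\le t),\qquad p_{t+1,t+1}=1-\alpha_t.$$
Put $\beta_s=w_{s,T}-w_{s-1,T}$, where $w_{0,T}=0$. These numbers form a distribution on $\{1,\dots,T\}$. By Hölder's inequality, $\sum_sp_{t,s}e^{-\lambda(y_t,\gamma_t^s)}\le e^{-\lambda(y_t,\gamma_t)}$. Therefore
$$1\ge p^+_{T,s}\ge\beta_s\exp\Big(\sum_{t=s}^T\big(\lambda(y_t,\gamma_t)-\lambda(y_t,\gamma_t^s)\big)\Big).$$
Consequently the undiscounted regret to $\mathbf f$ on steps $s,\dots,T$ is at most
$$a\sum_ib_i\|f_i\|_{\mathcal F}^2+\frac\kappa2\ln\det\Big(I+\frac1{2a\kappa}\sum_{t=s}^T\tilde x_t\tilde x_t'\Big)+\ln\frac1{\beta_s}.$$

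Average these bounds with the weights $\beta_s$. Since $\sum_{s\le t}\beta_s=w_{t,T}$, the average regret is $L_T-L_T^{\mathbf f}$. Concavity of $\ln\det$ gives the determinant in the theorem. The last terms average to the entropy of $\beta$. Under $\beta$, the positive integer $T-s+1$ has mean $\sum_tw_{t,T}$. Comparison with the geometric distribution bounds its entropy by $1+\ln\sum_tw_{t,T}$. □

## 9. Lower Bounds

### 9.1. Finite Pools

*Proof of Theorem 3(i).* Define $y^0$ by $y^0_i=0$ and $y_j^0=b_j/(\kappa-b_i)$ for $j\ne i$. Put $y^s=se_i+(1-s)y^0$, where $e_i$ is the $i$-th vertex of $\Delta$. Both $y^0$ and $y^{b_i}$ lie in $\Omega_b$.

Give each class $j\ne i$ the score $\ln y^0_j$. By choosing the score of class $i$, we can make an expert predict $y^s$ for any $s\in(0,1)$. Let expert $l\in\{1,\dots,N+1\}$ use $s=1/2$ at step $l$ and $s=1/(N+1)$ at all other steps. The latter prediction loses $\ln(1+1/N)\le1/N$ on $y^0$.

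Nature outputs $y^0$ until the first step $t\le N$ at which $\gamma_{t,i}\le(\ln N)/N$. At that step it outputs $y^{b_i}$ and stops. Let $h$ be the entropy of $(b_i,1-b_i)$. Merging classes cannot increase the loss, so Learner loses at least $b_i\ln(N/\ln N)-h$ at step $t$. Expert $t$ loses at most $1+\ln2-h$ in total. This gives the claimed regret.

If there is no such step, Learner loses at least $\sum_{t\le N}-\ln(1-\gamma_{t,i})\ge\ln N$. Expert $N+1$ loses at most 1, and the claim holds again. □

### 9.2. The Linear Pool

We use the urn scheme of [25], with soft outcomes as the balls. Let $\nu$ be a finitely supported distribution on $\Omega_b$ with mean $p_0$. Let $J$ be a set of classes such that $\nu$-almost surely $y_i\in\{0,b_i\}$ for all $i\in J$, and suppose that $\kappa_J=\sum_{i\in J}b_i\ge1$. Let $\tau_0$ satisfy $\tau_0p_{0,i}\ge2b_i$ for all $i$, and put $\tau_t=\tau_0+t$.

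Draw $y_{t+1}$ from $(\tau_0\nu+\sum_{s\le t}\delta_{y_s})/\tau_t$, where $\delta_y$ is the point mass at $y$. Its conditional mean is
$$p_t=\Big(\tau_0p_0+\sum_{s\le t}y_s\Big)\Big/\tau_t,$$
and $p_t$ is a martingale.

**Lemma 3.** *For all $N$ and $i$ we have $\mathbb E\ln^2(p_{N,i}/p_{0,i})\le1$. For every strategy,*
$$\mathbb E\sum_{t=1}^N\big(\lambda(y_t,\gamma_t)-\lambda(y_t,p_N)\big)\ge\frac{\kappa_J-1}2\ln\Big(1+\frac N{\tau_0+1}\Big)-\frac\kappa6.$$

*Proof.* Write $\mathbb E_t$ for the expectation given the first $t$ steps. Fix $i$ and let $c_t=\tau_tp_{t,i}/b_i$, so that $2\le c_t\le\tau_t$. The increment $c_{t+1}-c_t$ lies in $[0,1]$ and has conditional mean $c_t/\tau_t$. By convexity,
$$\mathbb E_t\frac{\tau_{t+1}-1}{c_{t+1}-1}\le\tau_t\Big(\frac{1-c_t/\tau_t}{c_t-1}+\frac{c_t/\tau_t}{c_t}\Big)=\frac{\tau_t-1}{c_t-1}.$$
Since $b_i/p_{t,i}=\tau_t/c_t\le(\tau_t-1)/(c_t-1)$, it follows that
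$$\mathbb E\frac{b_i}{p_{t,i}}\le\frac{\tau_0-1}{c_0-1}\le\frac{2b_i}{p_{0,i}}\le\tau_0.\tag{18}$$
In particular, $s=p_{N,i}/p_{0,i}$ satisfies $\mathbb Es=1$ and $\mathbb E(1/s)\le2$. The first claim follows from $\ln^2s\le s+1/s-2$.

The prediction $p_{t-1}$ minimises the conditional expected loss at step $t$, so it suffices to prove the second claim for $\gamma_t=p_{t-1}$. From $\tau_tp_t=\tau_{t-1}p_{t-1}+y_t$ we get
$$-\sum_iy_{t,i}\ln p_{t-1,i}=\tau_tH(p_t)-\tau_{t-1}H(p_{t-1})+\tau_t\lambda(p_t,p_{t-1}).$$
Similarly,
$$-\sum_{t\le N}\sum_iy_{t,i}\ln p_{N,i}=\tau_NH(p_N)-\tau_0H(p_0)-\tau_0\lambda(p_0,p_N).$$
So the regret is at least $\sum_t\tau_t\lambda(p_t,p_{t-1})$.

Write $p=p_{t-1}$, so that $p_t=p+(y_t-p)/\tau_t$. Taylor's theorem gives $(1+s)\ln(1+s)\ge s+s^2/2-s^3/6$ for $s>-1$. Hence
$$\tau_t\lambda(p_t,p)\ge\sum_i\frac{(y_{t,i}-p_i)^2}{2\tau_tp_i}-\sum_i\frac{(y_{t,i}-p_i)^3}{6\tau_t^2p_i^2}.$$
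For $i\in J$ we have $\mathbb E_{t-1}(y_{t,i}-p_i)^2=p_i(b_i-p_i)$. For every $i$ we have $(y_{t,i}-p_i)^3\le b_i^2y_{t,i}$. Together with (18), this gives
$$\mathbb E\,\tau_t\lambda(p_t,p_{t-1})\ge\frac{\kappa_J-1}{2\tau_t}-\frac{\kappa\tau_0}{6\tau_t^2}.$$
Finally, $\sum_{t=1}^N\tau_t^{-1}\ge\ln\big(1+\frac N{\tau_0+1}\big)$ and $\sum_{t\ge1}\tau_t^{-2}\le1/\tau_0$. □

*Proof of Theorem 3(ii) and (iii).* The upper bounds follow from (3) with $a=1$.

For the lower bounds, divide the steps into $n$ blocks of length $N=T/n$. In block $l$ the signal is the $l$-th unit vector, and the outcomes come from a fresh urn with final mean $p_N^{(l)}$. The expert whose $\theta_i$ has coordinates $\theta_{i,l}=\ln\big(d\,p_{N,i}^{(l)}\big)$ predicts $p_N^{(l)}$ throughout block $l$. It suffices to bound $\mathbb E(L_T-L_T^\theta-\|\theta\|_b^2)$ from below for this random expert.

For (ii), let $\nu$ be uniform on the outcomes that have $m$ coordinates equal to $1/m$. Let $J$ contain all classes, and let $\tau_0=2\kappa$. Then $p_{0,i}=1/d$, and Lemma 3 gives $\mathbb E\|\theta\|_b^2\le n\kappa$ and
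$$V_T\ge\frac{n(\kappa-1)}2\ln\Big(1+\frac N{2\kappa+1}\Big)-\frac76n\kappa.$$
Replacing $2\kappa+1$ by $2\kappa$ changes the logarithm by at most $\ln\frac32$. Since $\frac12\ln\frac32+\frac76<2$, part (ii) follows.

For (iii), choose a minimal set $J_0$ of classes whose $b$-mass is at least 1. Its mass is less than 2, so its complement $J$ has $\kappa_J>\kappa-2$. Let $y^0\in\Omega_b$ be the restriction of $b$ to $J_0$, normalised to have mass 1. Let $\nu$ be uniform on $y^0$ and the outcomes $b_ie_i+(1-b_i)y^0$, $i\in J$. All $p_{0,i}$ are positive, so a suitable $\tau_0$ exists and does not depend on $T$. By Lemma 3, $\mathbb E\|\theta\|_b^2$ is bounded in $T$, and the expected regret is at least $\frac{n(\kappa-3)}2\ln T-O(1)$. □

### 9.3. Conclusions

When the outcomes of the Kullback–Leibler game lie below an envelope, the cost of competing with softmax experts is set by the mass of the envelope. The number of classes is the value that this mass takes for ordinary labels. The NAA attains the optimal coefficients for countable pools and the exact constant for logistic regression with outcomes below $1/m$. For a general envelope we have determined the constant to within $n$.

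We have not bounded the running time. For the linear pool each $\pi_{t,i}(\cdot\mid u)$ is log-concave. So is the law of $(\ln u_1,\dots,\ln u_t)$ under $q_t$, because marginals of log-concave functions are log-concave [26]. The predictions are therefore natural targets for sampling methods such as those used in [1]. A fast implementation with a proved guarantee remains open.

## References

[1] R. Dzhamtyrova, Y. Kalnishkan, Universal algorithms for multinomial logistic regression under Kullback–Leibler game, Neurocomputing 397 (2020).

[2] V. Vovk, Aggregating strategies, in: Proceedings of COLT, 1990, pp. 371–383.

[3] V. Vovk, Competitive on-line statistics, International Statistical Review 69 (2001) 213–248.

[4] S. M. Kakade, A. Y. Ng, Online bounds for Bayesian algorithms, in: Advances in Neural Information Processing Systems 17, 2005, pp. 641–648.

[5] D. J. Foster, S. Kale, H. Luo, M. Mohri, K. Sridharan, Logistic regression: the importance of being improper, in: Proceedings of COLT, 2018.

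[6] G. I. Shamir, Logistic regression regret: what's the catch?, in: Proceedings of COLT, 2020.

[7] R. Jézéquel, P. Gaillard, A. Rudi, Mixability made efficient: fast online multiclass logistic regression, in: Advances in Neural Information Processing Systems 34, 2021.

[8] N. Agarwal, S. Kale, J. Zimmert, Efficient methods for online multiclass logistic regression, in: Proceedings of ALT, 2022.

[9] F. Di Gennaro, S. Chakraborty, N. Zhivotovskiy, Efficient logistic regression with mixture of sigmoids, arXiv:2604.02920, 2026.

[10] J. Kivinen, M. K. Warmuth, Relative loss bounds for multidimensional regression problems, Machine Learning 45 (2001) 301–329.

[11] G. Hinton, O. Vinyals, J. Dean, Distilling the knowledge in a neural network, arXiv:1503.02531, 2015.

[12] A. K. Menon, A. S. Rawat, S. J. Reddi, S. Kim, S. Kumar, A statistical perspective on distillation, in: Proceedings of ICML, 2021.

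[13] M. Phuong, C. H. Lampert, Towards understanding knowledge distillation, in: Proceedings of ICML, 2019.

[14] Q. Zhao, B. Zhu, Towards the fundamental limits of knowledge transfer over finite domains, arXiv:2310.07838, 2023.

[15] S. Boucheron, A. Garivier, E. Gassiat, Coding on countably infinite alphabets, IEEE Transactions on Information Theory 55 (2009) 358–373.

[16] S. G. Baker, The multinomial-Poisson transformation, The Statistician 43 (1994) 495–504.

[17] F. Caron, A. Doucet, Efficient Bayesian inference for generalized Bradley–Terry models, Journal of Computational and Graphical Statistics 21 (2012) 174–196.

[18] F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, Communications in Mathematical Physics 233 (2003) 1–12.

[19] A. R. Asadi, E. Abbe, Chaining meets chain rule: multilevel entropic regularization and training of neural networks, Journal of Machine Learning Research 21 (2020).

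[20] R. E. Krichevsky, V. K. Trofimov, The performance of universal encoding, IEEE Transactions on Information Theory 27 (1981) 199–207.

[21] A. Cutkosky, Artificial constraints and hints for unbounded online learning, in: Proceedings of COLT, 2019.

[22] M. Herbster, M. K. Warmuth, Tracking the best expert, Machine Learning 32 (1998) 151–178.

[23] D. Adamskiy, W. M. Koolen, A. Chernov, V. Vovk, A closer look at adaptive regret, Journal of Machine Learning Research 17 (2016).

[24] S. Yang, W. Yang, L. Zhang, Strongly adaptive online learning achieves uniform discounted regret, arXiv:2610.39292, 2026.

[25] D. Blackwell, J. B. MacQueen, Ferguson distributions via Pólya urn schemes, Annals of Statistics 1 (1973) 353–355.

[26] A. Prékopa, On logarithmic concave measures and functions, Acta Scientiarum Mathematicarum 34 (1973) 335–343.

[27] H. J. Brascamp, E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, Journal of Functional Analysis 22 (1976) 366–389.

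## Appendix

*Proof of Proposition 1.* For signs $\sigma_1,\dots,\sigma_{d/2}\in\{-1,1\}$, let every outcome be $y$, where
$$y_{2l-1}=\frac{1+\sigma_l/2}d,\qquad y_{2l}=\frac{1-\sigma_l/2}d.$$
Write $s_i=\theta_i\sqrt{2a}$ for the scores and $\xi(s)$ for the corresponding prediction. The scores $s_i=\ln(d\,y_i)\in[-1,1]$ predict $y$ exactly and have $a\|\theta\|_b^2\le1$. Since $\kappa=2$ and $A=1+T/2$, the claim about Theorem 2 follows from (3).

Below, $\gamma$ denotes the prediction of (5) after $t$ outcomes. In both cases we show that its loss, averaged over uniform signs, is at least $1/64$ for $0\le t\le d/256$. Summing over $t$ and choosing the worst signs then proves the proposition.

(a) Under the prior, $s_1,\dots,s_{d-1}$ are independent standard normal variables. Take one of the pairs $\{2l-1,2l\}$ with $2l<d$, and name its members $i,j$ so that $y_i>y_j$. Put
$$F(c)=\ln\int e^{c(s_i-s_j)/2}\,(\xi_i\xi_j)^{(t(y_i+y_j)+1)/2}\prod_{k\ne i,j}\xi_k^{ty_k}\;e^{-\|s\|^2/2}\,ds.$$
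Since $\xi_i/\xi_j=e^{s_i-s_j}$ and $y_i-y_j=1/d$, we have
$$\ln(\gamma_i/\gamma_j)=F(t/d+1)-F(t/d-1).$$
Exchanging $s_i$ and $s_j$ shows that $F$ is even.

We use the Brascamp–Lieb inequality [27] in the following form. Under a density proportional to $e^{-\|s\|^2/2-V(s)}$ with $V$ smooth and convex, every linear form $v's$ has variance at most $\|v\|^2$. Each $-\ln\xi_k$ is convex, and $F''(c)$ is the variance of $(s_i-s_j)/2$ under such a density. So $F''\le1/2$, and $F'(c)\le c/2$ for $c\ge0$. For $t\le d/2$ it follows that
$$\ln\frac{\gamma_i}{\gamma_j}\le\int_{1-t/d}^{1+t/d}\frac c2\,dc=\frac td\le\frac12.$$

Thus $\gamma_i/(\gamma_i+\gamma_j)\le5/8$, whereas $y_i/(y_i+y_j)=3/4$. The pairs under consideration carry at least half of the mass of $y$. The chain rule for relative entropy and Pinsker's inequality give $\lambda(y,\gamma)\ge\frac12\cdot2\cdot(1/8)^2=1/64$.

(b) Let the signs be independent and uniform. Let $\Pi$ be the posterior after $t$ outcomes $y$. Let $\bar\Pi$ be the posterior after $t$ outcomes equal to the uniform distribution $\bar y$; it does not depend on the signs. The density of $\Pi$ with respect to $\bar\Pi$ is proportional to $e^{t(y-\bar y)'s}$. Since $|(y-\bar y)'s|\le1/2$, this density is at most $e^t$.

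Put $G(p)=\sum_l\sigma_l(p_{2l-1}-p_{2l})$, so that $G(y)=1/2$. For fixed $s\in[-1,1]^d$,
$$\sum_l(\xi_{2l-1}-\xi_{2l})^2\le\max_i\xi_i\le e^2/d\le8/d.$$
Hoeffding's lemma therefore gives $\mathbb E_\sigma e^{cG(\xi(s))}\le e^{4c^2/d}$. By Jensen's inequality,
$$e^{c\,\mathbb E_\sigma G(\gamma)}\le\mathbb E_\sigma\int e^{cG(\xi(s))}\,\Pi(ds)\le e^t\int\mathbb E_\sigma e^{cG(\xi(s))}\,\bar\Pi(ds)\le e^{t+4c^2/d}.$$
Take $c=d/32$. For $t\le d/256$ we get $\mathbb E_\sigma G(\gamma)\le1/4$. Since $G(y)-G(\gamma)\le\|y-\gamma\|_1$, we have $\mathbb E_\sigma\|y-\gamma\|_1\ge1/4$. Pinsker's and Jensen's inequalities give $\mathbb E_\sigma\lambda(y,\gamma)\ge1/32$. □

The same outcomes justify the remark after Corollary 1, by the usual hypercube argument. Suppose that an estimator sees at most $d/4$ class labels sampled from $y$. Then at least $d/4$ pairs are not observed, and their signs remain uniform given the data. Each such pair contributes at least $1/d$ to the expected $\ell_1$ error. By Pinsker's inequality, the expected Kullback–Leibler loss of the estimator is at least $1/32$.
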